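# On the Convergence of the Gaussian Mixture Filter: A Short Proof and the Role of the Merging Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of Ali-Löytty's theorem that the Gaussian Mixture Filter (GMF), and in particular the Box Gaussian Mixture Filter (BGMF), converges weakly to the exact posterior at each fixed time. The setting is the original one: linear dynamics, Gaussian mixture noises, and a consistent splitting of the prior into narrow components. Measurement functions need only be continuously differentiable outside a finite set. The update is handled by one application of the continuous mapping theorem, and splitting and merging by one Taylor inequality. The original statement leaves the order of merging open, and on this point it needs a correction. We prove convergence for every order when the merging thresholds are $o(1/\sqrt{\log M})$, where $M$ is the number of components. An appendix proves it for an explicit order when the thresholds vanish arbitrarily slowly. An example shows that the order and the rate cannot both be arbitrary.**

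***Index Terms*—Extended Kalman Filter, Gaussian mixture, Mixture reduction, Nonlinear filtering, Weak convergence**

## I. Introduction

Let a state $x_k\in\mathbb R^n$ and its measurements $y_k$ obey

$$x_k=\mathrm F_{k-1}x_{k-1}+w_{k-1},\qquad y_k=h_k(x_k)+v_k,\qquad k\ge1. \tag{1}$$

Here $x_0$ and all the noises are independent, $x_0$ and $v_k$ have densities, and each $\mathrm F_{k-1}$ is invertible. Fix the measured values. Let $x^-_{k,\rm exact}$ and $x^+_{k,\rm exact}$ have the conditional laws of $x_k$ given $y_{1:k-1}$ (the prior) and given $y_{1:k}$ (the posterior). In terms of characteristic functions $\varphi$ and densities $p$, the Bayesian recursion reads

$$\varphi_{x^-_{k,\rm exact}}(t)=\varphi_{x^+_{k-1,\rm exact}}(\mathrm F_{k-1}^Tt)\,\varphi_{w_{k-1}}(t), \tag{2}$$

$$p_{x^+_{k,\rm exact}}(\xi)\propto p_{v_k}(y_k-h_k(\xi))\,p_{x^-_{k,\rm exact}}(\xi). \tag{3}$$

The densities exist by induction, since invertible linear maps and the addition of independent noise preserve absolute continuity.

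The GMF of Sorenson and Alspach [2], [3] approximates this recursion by running an Extended Kalman Filter (EKF) on each component of a Gaussian mixture (GM). The principle that such a bank becomes exact as the component covariances shrink is classical [4, Ch. 8]. Ali-Löytty [1] introduced the Box Gaussian Mixture Approximation (BGMA), which narrows the components only in the coordinates that are measured nonlinearly. The main theorem of [1] asserts weak convergence of the complete filter, including the forgetting and merging of components. As with particle filters [5], the proof goes by induction over the steps of the algorithm.

We keep that induction and replace its two long parts.

1. The update is treated in [1, Thms. 12, 13, App. C] by Hessian bounds and a case analysis of the likelihood error. We regard the linearization point as a random variable, and then no estimate of that error is needed.
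2. BGMA is treated in [1, Sec. V, App. B] through truncated Gaussian moments, the geometry of the boxes, and sums of Gaussian tails over layers of boxes. We use a single inequality for moment matching. It also covers priors that vary with the approximation parameter, as they do from the second time step on, whereas [1, Cor. 22] concerns a fixed prior.

The same inequality handles merging, where a correction is necessary. The proof of [1, Thm. 15] considers one merge, but the errors of successive merges accumulate. With an arbitrary order and arbitrarily slowly vanishing thresholds, the conclusion is false even for BGMF. We prove it for every order under a logarithmic rate condition, and for a specified order with no rate condition.

Several ingredients are borrowed. The Taylor estimates are those familiar from the central limit theorem. Writing a Gaussian as a continuous mixture of narrower ones is standard, and Tsampourakis and Elvira [6] use it for randomized splitting. Runnalls [7] bounds the Kullback–Leibler cost of one merge, and Cedeño et al. [8] sum these costs over a reduction. We sum errors of characteristic functions instead, because they stay controlled when covariances degenerate. The weight $pq/(p+q)$ of a merge is that of Ward's clustering criterion [9], and our counterexample uses Harper's numbering of the hypercube [10].

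Section II proves the moment matching inequality. Section III describes GMF and Section IV proves its convergence. Sections V and VI treat BGMA and BGMF, and Section VII gives the counterexample. Appendix A is needed only for slowly vanishing thresholds.

## II. Gaussian Mixture

We write $\mathrm V$ for variance or covariance and $\mathrm N^\mu_\Sigma$ for the density of $\mathrm N(\mu,\Sigma)$. Vector norms are Euclidean and matrix norms are spectral.

*Definition 1 (Gaussian mixture):* A random vector $x$ is a GM, written $x\sim\mathrm M(\alpha_j,\mu_j,\Sigma_j)$, if

$$\varphi_x(t)=\sum_j\alpha_j\exp\left(it^T\mu_j-\tfrac12t^T\Sigma_jt\right)$$

with finitely many weights $\alpha_j>0$ of sum one and matrices $\Sigma_j\ge0$. It is *non-singular* if every $\Sigma_j>0$.

*Lemma 2 (Moment matching):* Let a vector $m$ and a matrix $\mathrm C\ge0$ be random and square integrable, and let $x\sim\mathrm N(m,\mathrm C)$ given $(m,\mathrm C)$. If $\tilde x$ is Gaussian with the mean and covariance of $x$, then

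$$|\varphi_x(t)-\varphi_{\tilde x}(t)|\le \mathrm V(t^Tm)+\tfrac14\mathrm V(t^T\mathrm Ct). \tag{4}$$

*Proof:* Put $U=it^Tm-\frac12t^T\mathrm Ct$. The right side of (4) equals $\mathrm E|U-\mathrm EU|^2$. Since $\mathrm V(x)=\mathrm E\,\mathrm C+\mathrm V(m)$,

$$\varphi_x(t)=\mathrm Ee^U,\qquad \varphi_{\tilde x}(t)=e^{\mathrm EU-\mathrm V(t^Tm)/2}. \tag{5}$$

On the half-plane $\operatorname{Re}u\le0$, all derivatives of $e^u$ have modulus at most one. Taylor's formula at $\mathrm EU$ therefore gives $|\varphi_x(t)-e^{\mathrm EU}|\le\frac12\mathrm E|U-\mathrm EU|^2$ and $|\varphi_{\tilde x}(t)-e^{\mathrm EU}|\le\frac12\mathrm V(t^Tm)$. Add the two bounds. □

## III. Algorithm of Gaussian Mixture Filter

The filter depends on a parameter $N$, which is usually omitted from the notation. All limits are taken as $N\to\infty$ with $k$ fixed, and $\xrightarrow{\rm w}$ denotes weak convergence. The following assumptions on (1) are in force throughout. They are implied by those of [1].

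1. The filter starts from non-singular GMs $x_0^+\xrightarrow{\rm w}x_0$. If $x_0$ is itself such a GM, one may take $x_0^+=x_0$.
2. Each $w_k$ is a GM and each $v_k$ is a non-singular GM. In particular, $p_{v_k}$ is positive, bounded and continuous.
3. For some $d\le n$ we have $h_k(x)=\bar h_k(x_{1:d})+\bar{\mathrm H}_kx$, where $\bar h_k$ is continuously differentiable outside a finite set $S_k$. On $S_k$, the Jacobian $\bar h_k'$ is assigned arbitrary values.

> **Algorithm 1** (GMF [1]). For $k=1,2,\dots$:
>
> 1. Predict $x_k^-$ from $x_{k-1}^+$.
> 2. Replace $x_k^-$ by a GM $\bar x_k^-$ with narrow components.
> 3. Update $\bar x_k^-$ to $\bar x_k^+$ with a bank of EKFs.
> 4. Reduce $\bar x_k^+$ to $x_k^+$ by forgetting and merging.

### A. Prediction, Step 1

The non-singular GM $x_k^-$ is defined by

$$\varphi_{x_k^-}(t)=\varphi_{x_{k-1}^+}(\mathrm F_{k-1}^Tt)\,\varphi_{w_{k-1}}(t). \tag{6}$$

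### B. Approximation by a new GM, Step 2

This step returns a non-singular GM $\bar x_k^-\sim\mathrm M(\alpha_j,\mu_j,\Sigma_j)$. Let $\tau(\Sigma)$ be the sum of the first $d$ diagonal entries of $\Sigma$.

*Definition 3 (Admissible approximation):* Step 2 is *admissible* if $x_k^-\xrightarrow{\rm w}x^-_{k,\rm exact}$ implies

$$\bar x_k^-\xrightarrow{\rm w}x^-_{k,\rm exact}\qquad\text{and}\qquad\sum_j\alpha_j\min\{1,\tau(\Sigma_j)\}\to0. \tag{7}$$

These are the two requirements of [1, Sec. IV-B]. The second says that, for each $\epsilon>0$, the components with $\tau(\Sigma_j)\ge\epsilon$ have vanishing total weight. Both are immediate for a conventional grid approximation whose $L^1$ error and common covariance tend to zero. Section V verifies them for BGMA.

### C. Update, Step 3

Linearizing $\bar h_k$ at a point $m\in\mathbb R^d$ turns the likelihood into

$$\ell(\xi,m)=p_{v_k}\left(y_k-\bar h_k(m)-\bar h_k'(m)(\xi_{1:d}-m)-\bar{\mathrm H}_k\xi\right).$$

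The bank of EKFs linearizes at the mean of each component of $\bar x_k^-$, so that

$$p_{\bar x_k^+}(\xi)\propto\sum_j\alpha_j\,\mathrm N^{\mu_j}_{\Sigma_j}(\xi)\,\ell\big(\xi,(\mu_j)_{1:d}\big). \tag{8}$$

This is the update of [1, Eq. (10)]. It is again a non-singular GM, by the Kalman formula [4]

$$\mathrm N^\mu_\Sigma(\xi)\,\mathrm N^{\mathrm H\xi}_{\mathrm R}(y)=\mathrm N^{\mu+\mathrm K(y-\mathrm H\mu)}_{(\mathrm I-\mathrm{KH})\Sigma}(\xi)\,\mathrm N^{\mathrm H\mu}_{\mathrm S}(y),\qquad \mathrm S=\mathrm H\Sigma\mathrm H^T+\mathrm R,\quad\mathrm K=\Sigma\mathrm H^T\mathrm S^{-1}.$$

Let $M_k$ be the number of components of $\bar x_k^+$.

### D. Reduction of the number of components, Step 4

*1) Forgetting:* The lightest components, of total weight at most $1/(2N)$, are deleted, and the remaining weights are normalized.

*2) Merging:* Let $\epsilon_1,\epsilon_2>0$ be thresholds that tend to zero. Two components $(p,\mu_1,\Sigma_1)$ and $(q,\mu_2,\Sigma_2)$ are *similar* if

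$$\|\mu_1-\mu_2\|\le\epsilon_1\qquad\text{and}\qquad\|\Sigma_1-\Sigma_2\|\le\epsilon_2. \tag{9}$$

A merge replaces a similar pair by one Gaussian of weight $p+q$ with the mean and covariance of the pair, namely

$$\frac{p\mu_1+q\mu_2}{p+q}\qquad\text{and}\qquad\frac{p\Sigma_1+q\Sigma_2}{p+q}+\frac{pq}{(p+q)^2}(\mu_1-\mu_2)(\mu_1-\mu_2)^T. \tag{10}$$

Merging continues until no similar pair remains. No order is prescribed in [1]. One possible choice is the following.

*Definition 4 (Cell order):* Tile $\mathbb R^n$ by a grid of half-open cubes of diameter $\min\{\epsilon_1,\epsilon_2\}$. Tile the space of symmetric matrices likewise, with diameter $\epsilon_2/2$. A *cell* is the product of a cube of each kind. Group the components by the cell containing $(\mu_j,\Sigma_j)$. In the first stage, one member of each group absorbs the others one at a time. In the second stage, merging continues in any order.

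The first stage respects (9) once $\epsilon_2\le\frac12$. Indeed, a component formed within a group has its mean in the first cube. Its covariance is a point of the second cube plus a matrix between $0$ and $\epsilon_2^2\mathrm I$. Two such covariances differ by at most $\epsilon_2/2+\epsilon_2^2\le\epsilon_2$.

## IV. Convergence results of GMF

We use three textbook facts [11].

*Theorem 5 (Lévy, Slutsky, continuous mapping):*

1. $x_N\xrightarrow{\rm w}x$ if and only if $\varphi_{x_N}\to\varphi_x$ pointwise.
2. If $x_N\xrightarrow{\rm w}x$ and $e_N\to0$ in probability, then $(x_N,e_N)\xrightarrow{\rm w}(x,0)$.
3. If $x_N\xrightarrow{\rm w}x$, and $g$ is bounded, measurable and almost surely continuous at $x$, then $\mathrm Eg(x_N)\to\mathrm Eg(x)$.

*Theorem 6 (GMF convergence):* Under the assumptions of Section III, let Step 2 be admissible and let $\epsilon_1,\epsilon_2\to0$. Suppose that at each time $k$ one of the following holds:

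- **(a)** the order of merging is arbitrary and $\max\{\epsilon_1,\epsilon_2\}^2\log M_k\to0$;
- **(b)** the cell order is used, with no condition on the rates of $\epsilon_1$ and $\epsilon_2$.

Then $x_k^-\xrightarrow{\rm w}x^-_{k,\rm exact}$ and $x_k^+\xrightarrow{\rm w}x^+_{k,\rm exact}$ for every $k\ge1$.

The proof is by induction on $k$, starting from Assumption 1. We suppose that $x_{k-1}^+\xrightarrow{\rm w}x^+_{k-1,\rm exact}$ and follow the four steps.

### A. Convergence of Step 1 (prediction)

The right side of (6) tends to that of (2). Hence $x_k^-\xrightarrow{\rm w}x^-_{k,\rm exact}$.

### B. Convergence of Step 2 (approximation)

Admissibility now gives (7).

### C. Convergence of Step 3 (update)

*Theorem 7 (Bank of EKFs):* If (7) holds, then $\bar x_k^+\xrightarrow{\rm w}x^+_{k,\rm exact}$.

*Proof:* Draw an index $J$ with probabilities $\alpha_j$, and then draw $X\sim\mathrm N(\mu_J,\Sigma_J)$. Thus $X$ has the law of $\bar x_k^-$. The offset $\Delta=(X-\mu_J)_{1:d}$ tends to zero in probability, because

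$$\mathrm E\min\{1,\|\Delta\|^2\}\le\sum_j\alpha_j\min\{1,\tau(\Sigma_j)\}\to0.$$

So $(X,\Delta)\xrightarrow{\rm w}(x,0)$, where $x=x^-_{k,\rm exact}$. The function $\ell(\xi,m)$ is bounded, and it is continuous wherever $m\notin S_k$. Since $x$ has a density, $x_{1:d}\notin S_k$ almost surely. By (8) and Theorem 5(3),

$$\varphi_{\bar x_k^+}(t)=\frac{\mathrm E\big[e^{it^TX}\ell(X,X_{1:d}-\Delta)\big]}{\mathrm E\,\ell(X,X_{1:d}-\Delta)}\longrightarrow\frac{\mathrm E\big[e^{it^Tx}\ell(x,x_{1:d})\big]}{\mathrm E\,\ell(x,x_{1:d})}.$$

Here $\ell(x,x_{1:d})=p_{v_k}(y_k-h_k(x))>0$ is the exact likelihood. By (3), the limit is $\varphi_{x^+_{k,\rm exact}}(t)$. □

### D. Convergence of Step 4 (reduction)

*Theorem 8 (Forgetting and merging):* If $\epsilon_1,\epsilon_2\to0$ and (a) or (b) holds, then $\varphi_{x_k^+}(t)-\varphi_{\bar x_k^+}(t)\to0$ for every $t$.

*Proof:* Forgetting changes a characteristic function by at most twice the deleted weight, hence by at most $1/N$.

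For a merge, apply Lemma 2 with $(m,\mathrm C)$ equal to $(\mu_1,\Sigma_1)$ or $(\mu_2,\Sigma_2)$ with probabilities proportional to $p$ and $q$, and multiply by $p+q$. Summing over all merges, we find that they change the characteristic function by at most

$$\left(\epsilon_1^2\|t\|^2+\tfrac14\epsilon_2^2\|t\|^4\right)W,\qquad\text{where}\quad W=\sum_{\rm merges}\frac{pq}{p+q}. \tag{11}$$

The entropy $-\sum_j\alpha_j\log\alpha_j$ of the current weights lies in $[0,\log M_k]$. Since $\log s\ge1-1/s$, each merge lowers it by

$$p\log\frac{p+q}{p}+q\log\frac{p+q}{q}\ge\frac{2pq}{p+q}. \tag{12}$$

Therefore $W\le\frac12\log M_k$, and (11) tends to zero in case (a). Case (b) follows from Lemmas 14 and 15 in Appendix A, which sharpen (11) and the bound on $W$. □

Theorems 7 and 8 give $x_k^+\xrightarrow{\rm w}x^+_{k,\rm exact}$, which completes the proof of Theorem 6.

If no original component passes through more than a fixed number $r$ of merges, then $W\le\frac14\sum(p+q)\le r/4$. In that situation (11) suffices with no rate condition.

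## V. Box Gaussian Mixture Approximation

The next definition is [1, Def. 16] expressed through rounding.

*Definition 9 (BGMA):* Let $x\sim\mathrm N(\mu,\Sigma)$ with $\Sigma>0$. Choose $\mathrm A=[\mathrm A_{11}\ \ 0]$ with $\mathrm A_{11}\in\mathbb R^{d\times d}$ and $\mathrm A\Sigma\mathrm A^T=\mathrm I$, and put $z=\mathrm A(x-\mu)\sim\mathrm N(0,\mathrm I)$. Let $\hat z$ be obtained by rounding each coordinate of $z$ to the nearest point of $\{j/N:j\in\mathbb Z,\ |j|\le N^2\}$. The $(2N^2+1)^d$ values of $\hat z$ determine the *boxes*.

The BGMA $x_N\sim\mathrm M(\beta_l,\mu_l,\Sigma_l)$ has one component for each box. Its weight is the probability of the box, and its mean and covariance are those of $x$ conditioned on the box.

*Theorem 10 (BGMA, Gaussian case):* In Definition 9,

$$|\varphi_{x_N}(t)-\varphi_x(t)|\le\frac{t^T\Sigma t}{N^2}\qquad\text{and}\qquad\sum_l\beta_l\,\tau(\Sigma_l)\le\frac{\tau(\Sigma)}{N^2}. \tag{13}$$

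In particular, $x_N\xrightarrow{\rm w}x$.

*Proof:* The rounding error satisfies

$$|z_1-\hat z_1|\le\max\left\{\frac1{2N},\,|z_1|-N\right\}\le\max\left\{\frac1{2N},\,\frac{z_1^2}{4N}\right\},$$

so its mean square is at most $(\frac14+\frac3{16})N^{-2}$. The coordinates of $z$ remain independent given $\hat z$. Hence $\mathrm E\,\mathrm V(z\mid\hat z)\le N^{-2}\mathrm I$.

Put $\mathrm B=\Sigma\mathrm A^T$, the cross-covariance of $x$ and $z$. Given $z$, the vector $x$ is Gaussian with mean $m=\mu+\mathrm Bz$ and constant covariance $\mathrm C=\Sigma-\mathrm{BB}^T\ge0$. Consequently,

$$\mathrm E\,\mathrm V(m\mid\hat z)\le N^{-2}\mathrm{BB}^T\le N^{-2}\Sigma. \tag{14}$$

Apply Lemma 2 conditionally on each box and average. With (14), this gives the first bound in (13).

Next, $\mathrm V(x\mid\hat z)=\mathrm C+\mathrm V(m\mid\hat z)$. The matrix $\mathrm A_{11}$ is invertible, so $z$ determines $x_{1:d}$ and $\tau(\mathrm C)=0$. Thus (14) gives the second bound as well. □

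*Corollary 11 (BGMA, GM case):* Let Step 2 apply BGMA to each component of $x_k^-$, except that components with $\tau(\Sigma_j)\le\delta_N$ may be left unsplit, where $\delta_N\to0$. Then Step 2 is admissible.

*Proof:* Let $x_k^-\sim\mathrm M(\alpha_j,\mu_j,\Sigma_j)$ converge weakly. Its components may depend on $N$. From the elementary inequality

$$\min\{1,s\}\le3(1-e^{-s/2}),\qquad s\ge0, \tag{15}$$

and Definition 1, we obtain

$$r_N(t):=\sum_j\alpha_j\min\left\{1,\frac{t^T\Sigma_jt}{N^2}\right\}\le3\left(1-|\varphi_{x_k^-}(t/N)|\right).$$

The right side tends to zero, because $x_k^-/N\to0$ in probability. By (13), $|\varphi_{\bar x_k^-}(t)-\varphi_{x_k^-}(t)|\le2r_N(t)$. Also by (13), the sum in (7) is at most $\delta_N+r_N(e_1)+\dots+r_N(e_d)$, where $e_1,\dots,e_d$ are the first $d$ coordinate vectors. Both parts of (7) follow. □

## VI. Box Gaussian Mixture Filter

BGMF is Algorithm 1 with Step 2 as in Corollary 11.

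*Theorem 12 (BGMF convergence):* Under the assumptions of Section III, let $\epsilon_1,\epsilon_2\to0$. Suppose either that the cell order is used, or that the order is arbitrary and $\max\{\epsilon_1,\epsilon_2\}^2\log N\to0$. Then BGMF satisfies $x_k^+\xrightarrow{\rm w}x^+_{k,\rm exact}$ for every $k$.

*Proof:* Each time step multiplies the number of components by $O(N^{2d})$, so $\log M_k=O(\log N)$. Apply Corollary 11 and Theorem 6. □

## VII. A One-Step Counterexample

This section is not used in the convergence proof. It shows why the theorems above must say something about merging. Take

$$n=d=1,\quad x_0,v_1\sim\mathrm N(0,1),\quad\mathrm F_0=1,\quad w_0=0,\quad h_1(x)=\max\{|x|-1,0\}^3,\quad y_1=0,$$

and $x_0^+=x_0$. The function $h_1$ is twice continuously differentiable, so the assumptions of [1] hold.

*Theorem 13 (A bad merging order):* Suppose that $\min\{\epsilon_1,\epsilon_2\}\ge c/\sqrt{\log N}$ for some $c>0$ and infinitely many $N$. Then, for this system, the merges of BGMF can be ordered so that $x_1^+$ does not converge weakly to $x^+_{1,\rm exact}$.

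*Proof:* Consider only large $N$ from that infinite set. Fix a small $a\in(0,\frac12]$ and choose $L$ with $aN/2<2^L\le aN$. We shall merge the components of the $2^L$ boxes centered at $1/N,\dots,2^L/N$.

For components with mean in $(0,1)$, the function $\ell$ is the constant $\max p_{v_1}$. The update therefore keeps their means and variances, and multiplies their weights by a common factor of at least one. None of the chosen components is forgotten, because the boxes inside $(\frac34,1)$ are lighter and together weigh more than $1/(2N)$. Merging any set of chosen components produces the mean and variance of $\mathrm N(0,1)$ conditioned on the union of their boxes.

Label the chosen boxes from left to right by the words of $\{0,1\}^L$, sorted by their number of ones. Flipping one bit moves a box by at most

$$\frac2N\binom{L}{\lfloor L/2\rfloor}\le\frac{2a}{\sqrt L}=:\eta.$$

In round $r=1,\dots,L$, merge each pair of current components whose labels differ in bit $r$ and agree in all later bits. Flipping bit $r$ maps one union of boxes onto the other by translations of size at most $\eta$. Since $\log\mathrm N^0_1$ is 1-Lipschitz on $(0,1)$, the two conditional densities at corresponding points have ratio in $[e^{-2\eta},e^{2\eta}]$. The two means, and the two variances, thus differ by at most $K\eta$ for an absolute constant $K$. As $L\ge\log N$ for large $N$, all these merges satisfy (9) if $a\le c/(2K)$.

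The resulting component represents an interval in $(0,1)$ of length at least $a/2$. Its weight and variance are bounded below independently of $N$. Hence the whole mixture satisfies

$$\sum_j\alpha_j\min\{1,\Sigma_j\}\ge2b$$

for a constant $b>0$. Complete the merging in any order. By (10) and concavity, this sum cannot decrease. So the components of $x_1^+$ with variance at least $b$ have total weight at least $b$. Whatever their means,

$$\mathrm P(|x_1^+|>s)\ge b\,\Phi(-s/\sqrt b)\qquad\text{for all }s>0,$$

where $\Phi$ is the standard normal distribution function. Under weak convergence, the exact posterior would inherit this bound. But by (3) its tail is $O(e^{-(s-1)^6/2})$ as $s\to\infty$, a contradiction. □

## VIII. Conclusion

In the setting of Section III, the EKF update converges by the continuous mapping theorem, and moment matching controls both BGMA and merging. With admissible splitting and vanishing thresholds, GMF converges at each fixed time if it uses the cell order. Under a logarithmic rate condition, it converges for every order. For BGMF with a common threshold $\epsilon_1=\epsilon_2=\epsilon$, Theorems 12 and 13 show that this condition is exact: convergence holds for all such systems and all orders if and only if $\epsilon^2\log N\to0$.

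## Appendix A: Lemmas for Slowly Vanishing Thresholds

Fix $t$ and take $N$ large. Implied constants depend only on $t$ and $n$, and $W$ is as in (11). Since $\epsilon_2^2\log(1/\epsilon_2)\to0$, the two lemmas below prove case (b) of Theorem 8.

*Lemma 14:* For any order, merging changes the characteristic function at $t$ by $O(\epsilon_1+\epsilon_2\sqrt W+\epsilon_2^2W)$.

*Proof:* For one merge, the variable $U$ in (5) takes two values. Their difference is $ia-b$, with real $a=O(\epsilon_1)$ and $b=O(\epsilon_2)$. Put

$$\lambda=\frac{pq}{(p+q)^2},\qquad\omega=(p+q)\lambda\,|e^{\mathrm EU}|\le\frac{pq}{p+q}.$$

Then $\mathrm V(t^Tm)=\lambda a^2$, and one more term of Taylor's formula gives

$$\mathrm Ee^{U-\mathrm EU}-e^{-\lambda a^2/2}=\tfrac\lambda2\big((ia-b)^2+a^2\big)+\lambda\,O(|a|^3+|b|^3).$$

By (5), the merge changes the characteristic function by $\omega\,O(|a|^3+|ab|+b^2)$.

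Now follow the quantity $\sum_j\alpha_je^{-t^T\Sigma_jt/2}\in[0,1]$. Before the merge, the pair contributes at least $(p+q)|e^{\mathrm EU}|$, by Jensen's inequality. Afterwards it contributes $(p+q)|e^{\mathrm EU}|e^{-\lambda a^2/2}$. By (15), the quantity falls by at least $\omega a^2/3$. Summing over the merges gives $\sum\omega a^2\le3$. Also $\sum\omega b^2=O(\epsilon_2^2W)$. Therefore $\sum\omega|a|^3=O(\epsilon_1)$, and $\sum\omega|ab|=O(\epsilon_2\sqrt W)$ by the Cauchy–Schwarz inequality. □

*Lemma 15:* For the cell order, $W=O(\log(1/\epsilon_2))$.

*Proof:* The first stage contributes at most one to $W$, since $pq/(p+q)$ is at most the absorbed weight. Let $W'$ be the contribution of the second stage. Denote the weights and parameters at its start by $\alpha_j$ and $\theta_j=(\mu_j,\Sigma_j)$. Let $\alpha_j^*$ and $\theta_j^*$ be those of the final component that contains component $j$.

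Measure parameters by the norm $\rho(\mu,\Sigma)=\|\mu\|/(4\epsilon_1)+\|\Sigma\|$. By (9) and (10), the distances moved by the two parts of a merge, weighted by $p$ and $q$, sum to at most

$$\frac{pq}{p+q}\left(\tfrac12+2\epsilon_2+\epsilon_1^2\right)\le\frac{pq}{p+q}.$$

The triangle inequality and (12) give, respectively,

$$\sum_j\alpha_j\,\rho(\theta_j-\theta_j^*)\le W'\qquad\text{and}\qquad\sum_j\alpha_j\log\frac{\alpha_j^*}{\alpha_j}\ge2W'.$$

Subtract, apply Jensen's inequality, and group the terms by final component:

$$W'\le\log\sum_j\alpha_j^*\,e^{-\rho(\theta_j-\theta_j^*)}\le\log\,\sup_\theta\sum_je^{-\rho(\theta_j-\theta)}.$$

In the $D=n(n+3)/2$ coordinates $(\mu/\epsilon_1,\Sigma)$, the norm $\rho$ does not depend on $N$, and each side of a cell lies between a constant multiple of $\epsilon_2$ and one. The points $\theta_j$ come from distinct cells, and each is within $\epsilon_2^2$ of its own cell. Hence a unit cube contains $O(\epsilon_2^{-D})$ of them. Summing the exponential over unit cubes shows that the supremum is $O(\epsilon_2^{-D})$. □

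## References

[1] S. Ali-Löytty, "On the convergence of the Gaussian mixture filter," Tampere University of Technology, Institute of Mathematics, Research Report 89, 2008.

[2] H. W. Sorenson and D. L. Alspach, "Recursive Bayesian estimation using Gaussian sums," *Automatica*, vol. 7, no. 4, pp. 465–479, 1971.

[3] D. L. Alspach and H. W. Sorenson, "Nonlinear Bayesian estimation using Gaussian sum approximations," *IEEE Transactions on Automatic Control*, vol. 17, no. 4, pp. 439–448, 1972.

[4] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[5] D. Crisan and A. Doucet, "A survey of convergence results on particle filtering methods for practitioners," *IEEE Transactions on Signal Processing*, vol. 50, no. 3, pp. 736–746, 2002.

[6] K. Tsampourakis and V. Elvira, "A Gaussian sum filter for unifying Gaussian and particle filters," arXiv:2605.21698, 2026.

[7] A. R. Runnalls, "Kullback-Leibler approach to Gaussian mixture reduction," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 43, no. 3, pp. 989–999, 2007.

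[8] A. L. Cedeño, D. Gross, G. Carvajal, J. C. Agüero, and R. A. González, "Nearest-neighbor acceleration of Kullback-Leibler Gaussian mixture reduction," arXiv:2612.11279, 2026.

[9] J. H. Ward, Jr., "Hierarchical grouping to optimize an objective function," *Journal of the American Statistical Association*, vol. 58, pp. 236–244, 1963.

[10] L. H. Harper, "Optimal numberings and isoperimetric problems on graphs," *Journal of Combinatorial Theory*, vol. 1, pp. 385–393, 1966.

[11] T. S. Ferguson, *A Course in Large Sample Theory*. Chapman & Hall, 1996.
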